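# Trading Probing for Time in Model Reference Adaptive Control: Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model reference adaptive control (MRAC), exact matching gains can be guaranteed once the closed-loop data are informative for model reference control. For $n$ states and $m$ inputs, Wang, Baldi and van Waarde reach this point within $n+m$ steps. Their law may *probe*: it can discard an input that the data already prove to be correct. We ask how much of this probing can be removed. We consider deterministic laws and noise-free state data, in the worst case over all initial states and all plants for which the matching equations are solvable. For almost every reference model with $p\le\min\{n,m\}$ inputs, we prove that the shortest time achievable with at most $j$ probes is, up to an absolute constant factor,
$$n+m+n\sum_{\nu=j+1}^{m}\frac{1}{\max\{1,\nu-m+p\}}.$$
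The lower bound holds for every reference signal, even one known in advance. An explicit law attains the upper bound for almost every reference signal. Without probing, the optimal time is asymptotic to $n(m-p+\ln p)$ as $m\to\infty$ and $p/n\to0$.

## I. Introduction

An adaptive controller uses the same input to control a plant and to learn about it. These purposes can conflict, as has been recognized since the work on dual control [4]. In MRAC with noise-free data, the conflict takes a simple form. At some time steps, past data reveal an input that makes the plant move exactly like the reference model. Applying that input yields no new information. We say that the controller *probes* if it applies another one.

The MRAC law of Wang, Baldi and van Waarde [1] resolves every such conflict in favor of learning until the data are informative. This takes at most $n+m$ steps. A certainty-equivalence design instead leaves excitation to the reference signal. It is natural to hope that a well-chosen reference would preserve the guarantee of [1] with few probes or none. We show that this hope fails in the worst case, and we quantify the loss.

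### A. State of the art on excitation in MRAC

Classical results derive asymptotic parameter convergence from spectral richness of the reference [5], [6]. Concurrent learning and initial excitation methods need excitation only over a finite interval [7], [8]. Their conditions concern closed-loop signals, and the length of the interval is part of the hypothesis.

Data informativity [9] identifies exactly which data determine matching gains [2]. The design in [1] generates such data online, with the help of a finitely supported excitation signal. The first informative time $T^*$ is shown there to satisfy $n+\operatorname{rank}B_{\rm m}\le T^*\le n+m$. A robust extension is given in [3].

### B. State of the art on shortest experiments

By the fundamental lemma [10], an open-loop input of length $(m+1)n+m$ can identify every controllable plant. No shorter input does so from all initial states [11]. Online input selection needs only $n+m$ samples [12]. Related results cover input-output data [13], prior knowledge of stabilizability [14], and robust stabilization from rest [15]. Online designs for noisy data appear in [16], [17].

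These works let the experimenter choose the input for its information at every step. To our knowledge, the time to informativity under a limit on the number of probes has not been determined.

### C. Contributions

All results concern deterministic laws and noise-free data. They hold for almost every reference model, in the worst case over initial states and over plants that admit matching gains.

- We prove a lower bound for every law with at most $j$ probes and every reference signal (Theorem 2). The law may know the whole reference, and it is unrestricted whenever the data reveal no correct input.
- We construct a law that meets this bound up to an absolute constant for almost every reference signal (Theorem 3). For $j=0$, the leading constants agree as $m\to\infty$ and $p/n\to0$.
- We deduce that the design of [1], which probes at most $m$ times, has almost no slack. Its time $n+m$ cannot be shortened. If $n\ge\max\{2,(p-1)^2\}$, attaining that time requires at least $m-1$ probes (Corollary 1).

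### D. Outline

Section II collects background, and Section III states the problem. Section IV develops two structural properties of the data. Section V proves the bounds. Examples and conclusions follow in Sections VI and VII.

## II. Preliminaries

### A. Notation

We write $(x,u)$ for a stacked column vector, $e_i$ for a standard basis vector, and $a_+=\max\{a,0\}$. The harmonic numbers are $H_k=\sum_{i=1}^k1/i$, with $H_0=0$.

"Almost every" refers to Lebesgue measure. A property holds for *almost every signal* $r$ if it holds whenever, for each $T$, the vector $(r(0),\dots,r(T-1))$ avoids a certain null set. Independent uniform samples from a cube avoid these sets with probability one. In particular, bounded signals with the property exist.

### B. Informativity for model reference control

The plant and the reference model are
$$x(t+1)=A_{\rm s}x(t)+B_{\rm s}u(t),\qquad x_{\rm m}(t+1)=A_{\rm m}x_{\rm m}(t)+B_{\rm m}r(t),$$
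with $x,x_{\rm m}\in\mathbb R^n$, $u\in\mathbb R^m$ and $r\in\mathbb R^p$. We assume that $1\le p\le\min\{n,m\}$, that $B_{\rm m}$ has full column rank, that $(A_{\rm m},B_{\rm m})$ is controllable, and that $A_{\rm m}$ is Schur. The number of surplus inputs is
$$q:=m-p.$$

A plant is *matched* if some $K,L$ solve the matching equations
$$A_{\rm s}+B_{\rm s}K=A_{\rm m},\qquad B_{\rm s}L=B_{\rm m}.\tag{1}$$
The true plant is unknown but matched, and hence controllable.

Let $U_-(t)$, $X_-(t)$ and $X_+(t)$ have columns $u(\tau)$, $x(\tau)$ and $x(\tau+1)$, respectively, for $0\le\tau<t$. A pair $(A,B)$ is *compatible* with these data if $X_+(t)=AX_-(t)+BU_-(t)$. Define
$$\mathcal X_t=\operatorname{im}X_-(t),\qquad
\mathcal Z_t=\operatorname{im}\begin{bmatrix}X_-(t)\\U_-(t)\end{bmatrix},\qquad
\mathcal T_t=\operatorname{im}\begin{bmatrix}X_-(t)\\X_+(t)\end{bmatrix},$$
$$\mathcal U_t=\{u\mid(0,u)\in\mathcal Z_t\},\qquad
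\mathcal D_t=\{(x,w)\mid(x,A_{\rm m}x+B_{\rm m}w)\in\mathcal T_t\}.$$
These subspaces are zero at $t=0$ and nondecreasing in $t$. They satisfy
$$\dim\mathcal Z_t=\dim\mathcal X_t+\dim\mathcal U_t.\tag{2}$$

The data are *informative for model reference control* if one pair $(K,L)$ solves the matching equations for all compatible systems.

**Lemma 1** ([1, Lemma 3], [2]). The data at time $t$ are informative for model reference control if and only if $\mathcal D_t=\mathbb R^{n+p}$.

As in [1], $T^*\in\mathbb N\cup\{\infty\}$ denotes the first such time.

### C. Semialgebraic sets

We use the following standard facts [18].

- Sets defined by polynomial conditions and real quantifiers are semialgebraic.
- A dense semialgebraic subset of $\mathbb R^d$ has null complement. A semialgebraic subset of dimension less than $d$ is null.
- Projections do not increase dimension. If all fibers of a projection have dimension at most $d$, then the source has dimension at most $d$ plus that of the image.
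- The $i$-dimensional subspaces of $\mathbb R^d$ form a semialgebraic set of dimension $i(d-i)$.

## III. Problem Formulation

A *law* is any deterministic rule that selects $u(t)$ from $x(0),\dots,x(t)$ and the past inputs. It may depend on the reference model and on the entire signal $r$. This includes all deterministic adaptive controllers of the form
$$u(t)=\hat K(t)x(t)+\hat L(t)r(t)+v(t).\tag{3}$$
Since excitation can be moved from $v$ into the gains, we define probing in terms of the applied input.

**Definition 1.** Time $t$ is *certified* if $(x(t),r(t))\in\mathcal D_t$, that is, if some $g$ satisfies
$$X_-(t)g=x(t),\qquad X_+(t)g=A_{\rm m}x(t)+B_{\rm m}r(t).$$
For each such $g$, we call $U_-(t)g$ a *certified input*. A *probe* is a certified time $t<T^*$ at which $u(t)$ is not a certified input.

A certified input gives $x(t+1)=A_{\rm m}x(t)+B_{\rm m}r(t)$ for every compatible plant. A law has *budget* $j$ if it probes at most $j$ times for every matched plant and every initial state.

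**Problem 1.** For $j\in\{0,\dots,m\}$, determine
$$T_j:=\min_{r\text{ bounded}}\ \ \min_{\text{laws with budget }j}\ \ \sup_{\text{matched plants},\ x(0)}T^*.$$

**Remark 1** (Certainty equivalence). Let $p=m$ and $v=0$. Suppose that the gains in (3) always solve the matching equations for some compatible $(\hat A,\hat B)$. Then $\hat B\hat L=B_{\rm m}$ makes $\hat B$ injective. At a certified time we have $\hat Bu(t)=\hat BU_-(t)g$, so $u(t)$ is certified. All such laws therefore have budget zero.

**Remark 2** (Exact gains require informativity). Knowing that the plant is matched does not allow one to guarantee (1) before $T^*$. Indeed, let $(K,L)$ solve (1), and take $(x,w)\notin\mathcal D_t$. Then $(x,Kx+Lw)\notin\mathcal Z_t$, so some row vector $\psi$ vanishes on $\mathcal Z_t$ but not at this point. Take $0\ne y\in\operatorname{im}B_{\rm s}$. For small $\varepsilon\neq0$, the system $[A_{\rm s}\ B_{\rm s}]+\varepsilon y\psi$ is compatible, and its input matrix has image $\operatorname{im}B_{\rm s}$. It is therefore matched, but not by $(K,L)$.

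## IV. Data Generated by Matched Plants

We first characterize the data that a matched plant can produce.

**Lemma 2.** Suppose that the data at time $t$ are compatible with some linear system. They are compatible with a matched plant if and only if
$$\dim\mathcal Z_t-\dim\mathcal D_t\le q.\tag{4}$$

*Proof.* Let $\mathcal R=\{(x,A_{\rm m}x+B_{\rm m}w)\mid x\in\mathbb R^n,\ w\in\mathbb R^p\}$. Then $\dim\mathcal R=n+p$ and $\dim(\mathcal R\cap\mathcal T_t)=\dim\mathcal D_t$. A system $(A,B)$ is matched exactly when the image of $\Phi(x,u)=(x,Ax+Bu)$ contains $\mathcal R$.

For a compatible system, $\Phi\mathcal Z_t=\mathcal T_t$. If it is matched, then $n+p-\dim\mathcal D_t\le n+m-\dim\mathcal Z_t$, which is (4).

Conversely, assume (4). The data define $\Phi$ on $\mathcal Z_t$. Let $\mathcal C$ be a complement of $\mathcal X_t$, and put $\Phi(x,0)=(x,A_{\rm m}x)$ for $x\in\mathcal C$. Denote the enlarged domain by $\mathcal Z'$ and its image by $\mathcal T'$. Then
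$$\dim\big((\mathcal R+\mathcal T')/\mathcal T'\big)\le n+p-\dim\mathcal D_t-\dim\mathcal C\le n+m-\dim\mathcal Z'.$$
Both $\mathcal Z'$ and $\mathcal T'$ project onto the first factor $\mathbb R^n$. Hence $\mathcal Z'$ has a complement with a basis of vectors $(0,u_i)$. Likewise, $\mathcal R$ is spanned modulo $\mathcal T'$ by equally many vectors $(0,y_i)$, some of which may be zero. Setting $\Phi(0,u_i)=(0,y_i)$ defines a compatible matched plant. ∎

Call $t$ a *learning step* if $(x(t),u(t))\notin\mathcal Z_t$. There are at most $n+m$ learning steps. Let
$$\nu(t):=m-\dim\mathcal U_t$$
be the number of unexplored input directions. Since $(0,w)\in\mathcal D_t$ implies $B_{\rm m}w\in B_{\rm s}\mathcal U_t$, we have
$$\dim\{w\mid(0,w)\in\mathcal D_t\}\le p-(\nu(t)-q)_+.\tag{5}$$

Part (i) of the next lemma uses the invariant-subspace argument of [12].

**Lemma 3.** Let $t<T^*$ be certified.

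(i) We have $\nu(t)\ge1$.

(ii) If $t$ is a learning step, then $\nu(t+1)=\nu(t)-1$.

(iii) If $u(t)$ is certified and $t+1$ is a learning step, then $\nu(t+2)=\nu(t)-1$.

*Proof.* Certification gives $x(t)\in\mathcal X_t$. If $\nu(t)=0$, then $\mathcal Z_t=\mathcal X_t\times\mathbb R^m$, so
$$A_{\rm s}\mathcal X_t+\operatorname{im}B_{\rm s}=\operatorname{im}X_+(t)\subseteq\mathcal X_t.$$
Controllability yields $\mathcal Z_t=\mathbb R^{n+m}$. Then (4) gives $\mathcal D_t=\mathbb R^{n+p}$, contradicting $t<T^*$. This proves (i).

Statement (ii) follows from (2) and $\mathcal X_{t+1}=\mathcal X_t$. In (iii), we have $\mathcal Z_{t+1}=\mathcal Z_t$ and $x(t+1)=X_+(t)g\in\mathcal X_{t+1}$, so (2) applies again. ∎

Under the design of [1, Lemma 4], every time before $T^*$ is a learning step. By (ii), that design has budget $m$.

## V. MRAC with a Probing Budget

### A. The optimal trade-off

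Define
$$\lambda_j:=H_p-H_{(j-q)_+},\qquad
h_j:=(q-j)_++\lambda_j=\sum_{\nu=j+1}^m\frac1{\max\{1,\nu-q\}}.$$

**Theorem 1.** For almost every reference model and every $j\in\{0,\dots,m\}$,
$$\max\{n+m,\ nh_j\}\le T_j\le m+6n+5nh_j,\tag{6}$$
and
$$T_j\le nh_j+2\min\{n,m\}\lambda_j+m+n\big(13+3\log_2(q+1)\big).\tag{7}$$

The two sides of (6) differ by a factor of at most $11$. Theorem 1 follows from Theorems 2 and 3 below.

### B. A lower bound for every reference signal

We construct the plant while the law runs, in the manner of a resisting oracle. See [19] for this technique in control. Each time the law learns, we place the state so that the upcoming reference values request only transitions that are already known.

Write $B_{\rm m}=[b\ \ \tilde B]$ and $w=(w_1,\tilde w)$, where $b$ is one column. Let $\zeta^\top$ be the first row of the pseudoinverse of $B_{\rm m}$, so that $\zeta^\top B_{\rm m}w=w_1$.

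For $p\ge2$, let $\kappa_2\le\dots\le\kappa_p$ be positive integers that sum to $n$ and differ by at most one. Let $(A_0,B_0)$ consist of shift registers numbered $2,\dots,p$, with these lengths. The input of a register enters its first cell and advances one cell per step. For $1\le c\le p$, let $\mathcal S_c$ be the space of states whose registers $2,\dots,c$ vanish, and put
$$n_c=\dim\mathcal S_c=\kappa_{c+1}+\dots+\kappa_p,\qquad d_c=\lfloor n_c/c\rfloor.$$
For $p=1$, put $n_1=d_1=0$. In all cases, $n_c\ge n(p-c)/p$.

Suppose that $p\ge2$ and that, in suitable state coordinates,
$$A_{\rm m}+bf=A_0+B_0F,\qquad\tilde B=B_0G,\tag{8}$$
where $f$ is a row vector and $G$ is invertible. Introduce the input coordinates
$$\omega_1=w_1-fx,\qquad\tilde\omega=(\omega_2,\dots,\omega_p)=Fx+G\tilde w.$$
Then $A_{\rm m}x+B_{\rm m}w=A_0x+B_0\tilde\omega+b\omega_1$. The space
$$\mathcal V_c=\{(x,w)\mid x\in\mathcal S_c,\ \omega_1=\dots=\omega_c=0\}$$
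has dimension $n_c+p-c$, and the reference model maps it into $\mathcal S_c$. Note that $\mathcal V_p=\{0\}$ and $\mathcal V_1=\{(x,w)\mid w_1=fx\}$. We use this last formula to define $\mathcal V_1$ when $p=1$.

**Lemma 4.** For almost every reference model, there is a row vector $f$ with the following properties.

(i) The matrix $A_{\rm m}+bf$ is cyclic, and the $n$ rows $\zeta^\top,f,fA_{\rm m},\dots,fA_{\rm m}^{n-2}$ are independent.

(ii) If $p\ge2$, there is a representation (8) such that, for each $c<p$ and any $d_c$ consecutive reference values, some model trajectory starting in $\mathcal S_c$ satisfies $(x,r)\in\mathcal V_c$ at all these $d_c$ times.

*Proof.* The triples $(A_{\rm m},B_{\rm m},f)$ satisfying (i) and (ii) form a semialgebraic set. It suffices to show that this set is dense, because its projection onto $(A_{\rm m},B_{\rm m})$ is then dense and semialgebraic.

Condition (i) is open. To see that it is dense, let $A_{\rm m}$ have distinct eigenvalues. In a complex eigenbasis, the determinant of the listed rows is
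$$\sum_i\pm\,\zeta_i\Delta_i\prod_{l\ne i}f_l,$$
where each $\Delta_i$ is a nonzero Vandermonde determinant. Since $\zeta\ne0$, this is a nonzero polynomial in $f$. The discriminant of the characteristic polynomial of $A_{\rm m}+bf$ is also a nonzero polynomial in $f$, since it is nonzero at $f=0$. Thus (i) holds on an open dense set.

It remains to show that (ii) is dense. For a dense set of triples, the first $n$ columns of the controllability matrix of $(A_{\rm m}+bf,\tilde B)$ are independent. The controllability indices are then $\kappa_2,\dots,\kappa_p$, and the Brunovský form [20] gives (8). Fix the coordinates, $b$ and $G$. Vary $(f,F)$, with $A_{\rm m}$ determined by (8), and number the rows of $F$ from $2$ to $p$.

Let $\Pi_c$ be the coordinate projection onto $\mathcal S_c$. On $\mathcal S_c$, consider the auxiliary system
$$x^+=\Pi_c(A_0x+B_0\tilde\omega),\qquad y=(\omega_1,\dots,\omega_c),$$
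where $\omega$ is evaluated at $(x,r)$. Its state matrix $A_c$ depends only on rows $c+1,\dots,p$ of $F$. Its output matrix $C_c$ consists of $-f$ and rows $2,\dots,c$ of $F$, restricted to $\mathcal S_c$.

By pole placement, we can give $A_c$ distinct eigenvalues. Choose a row $\gamma$ with $(\gamma,A_c)$ observable, and give $C_c$ the rows $\gamma A_c^{id_c}$ for $0\le i<c$. Since $cd_c\le n_c$, the matrix obtained by stacking $C_c,C_cA_c,\dots,C_cA_c^{d_c-1}$ then has full row rank. Its entries are polynomial in $(f,F)$. It therefore has full row rank on an open dense set of $(f,F)$, and we can intersect these sets over $c$.

For such $(f,F)$ and any reference values, some initial state makes $y$ vanish for $d_c$ steps. While $y=0$, the auxiliary system agrees with the reference model and $(x,r)\in\mathcal V_c$. ∎

Set $\ell_\nu=n-1$ for $1\le\nu\le q$, and $\ell_{q+c}=d_c$ for $1\le c\le p$.

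**Theorem 2.** Let the reference model have the properties in Lemma 4. For every signal $r$ and every law with budget $j$, there are a matched plant and an initial state such that
$$T^*\ \ge\ n+m+\min_{\substack{J\subseteq\{1,\dots,m\}\\|J|=m-j}}\ \sum_{\nu\in J}\ell_\nu\ \ge\ \max\{n+m,\ nh_j\}.\tag{9}$$
If $p\ge2$, the initial state can be taken to be zero.

*Proof.* We generate the data step by step. At a learning step, any choice of $x(t+1)$ keeps the data compatible with a linear system. At any other step, we use the value determined by the earlier data, so $\mathcal Z_t$ and $\mathcal T_t$ do not change.

*Step 1: Making $\mathcal D_t$ equal to $\mathcal V_1$.*

If $p=1$, choose a cyclic vector $x(0)$ of $A_{\rm m}+bf$, and set $x(t+1)=(A_{\rm m}+bf)x(t)$ for $t<n$. These are learning steps because the states are independent. They give $\mathcal D_n=\mathcal V_1$.

If $p\ge2$, take $x(0)=0$ and proceed through stages $c=p,\dots,2$. We maintain the following invariant before stage $c$: all recorded transitions have the form $x^+=A_{\rm m}x+B_{\rm m}w$, their pairs $(x,w)$ span $\mathcal V_c$, and $\dim\mathcal Z_t=\dim\mathcal V_c$. In particular, $\mathcal D_t=\mathcal V_c$, and all states so far lie in $\mathcal S_c$. Steps without learning preserve the invariant.

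Stage $c$ begins at the next learning step $t$. Choose $\omega(t),\dots,\omega(t+\kappa_c)$ such that:

- the components $\omega_1,\dots,\omega_{c-1}$ vanish throughout;
- $\omega_c(t)=1$;
- $x(t+\kappa_c+1)\in\mathcal S_{c-1}$ is the initial state supplied by Lemma 4(ii) for the $d_{c-1}$ reference values starting at that time.

This is possible because register $c$ is set by its last $\kappa_c$ inputs, and every later register has length at most $\kappa_c+1$.

For $1\le i\le\kappa_c$, cell $i$ of register $c$ equals one in $x(t+i)$ and zero in all earlier states. Hence $t+i$ is a learning step whatever input the law selects, and all the prescribed transitions are admissible. Each of the $\kappa_c+1$ new pairs $(x,w)$ lies in $\mathcal V_{c-1}$ and is independent of its predecessors. Since $\dim\mathcal V_{c-1}-\dim\mathcal V_c=\kappa_c+1$, the invariant now holds for $c-1$.

*Step 2: Using the surplus inputs.*

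Every transition so far satisfies
$$\zeta^\top\big(x(t+1)-A_{\rm m}x(t)\big)=fx(t).\tag{10}$$
We add $q$ stages, each consisting of the next learning step $t$. Choose $x(t+1)$ so that (10) holds and so that the model trajectory $\bar x$ starting from $x(t+1)$ satisfies
$$f\bar x(\tau)=r_1(\tau),\qquad\tau=t+1,\dots,t+n-1.$$
These $n$ linear equations are solvable by Lemma 4(i). Relation (10) persists on all of $\mathcal T_t$, so every $(x,w)\in\mathcal D_t$ has $w_1=fx$. Thus $\mathcal D_t$ remains equal to $\mathcal V_1$.

*Step 3: Realizing the data.*

Between stages, and after the last one, (4) holds and the data are not informative. If the next learning step never occurs, Lemma 2 gives a matched plant with $T^*=\infty$.

Otherwise, the stages contain $n+m-1$ learning steps in total. Let $t_f$ be the next learning step. Lemma 2 gives a matched plant compatible with the data up to $x(t_f)$. Since the law is deterministic, this plant reproduces those data in closed loop. Hence $T^*\ge t_f+1$, and there are at most $j$ probes at times up to and including $t_f$.

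*Step 4: Counting.*

Each stage is followed by a *pause*, which consists of the steps before the next learning step. Its *planned length* is $d_{c-1}$ after stage $c$ of Step 1, and $n-1$ after a stage of Step 2.

During the planned length, and as long as the law has not probed since the stage ended, each time is certified. A certified input causes no learning and keeps the state on the planned model trajectory. A pause can therefore be shorter than planned only if a probe occurs during it or at the learning step that ends it. These sets of times are disjoint for different pauses, so at most $j$ pauses are shortened.

The planned lengths are $\ell_1,\dots,\ell_{m-1}$, and $\ell_m=0$. This proves the first inequality in (9).

Finally, $\ell_\nu+1=n$ for $\nu\le q$, and $\ell_{q+c}+1\ge n/c-n/p$. Consequently,
$$n+m+\sum_{\nu\in J}\ell_\nu\ \ge\ n+\sum_{\nu\in J}(\ell_\nu+1)\ \ge\ \sum_{\nu\in J}\frac n{\max\{1,\nu-q\}}\ \ge\ nh_j.\qquad∎$$

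### C. Design of the adaptive law

We use (3) with the following choices.

*Gains.* Construct a compatible matched plant $(\hat A,\hat B)$ as in Lemma 2, and let $(K_0,L_0)$ be matching gains for it. For a basis $(x_i,w_i)$ of $\mathcal D_t$, choose $g_i$ with $X_-(t)g_i=x_i$ and $X_+(t)g_i=A_{\rm m}x_i+B_{\rm m}w_i$. Set
$$\hat K(t)x_i+\hat L(t)w_i=U_-(t)g_i.$$
On a complement of $\mathcal D_t$, let $[\hat K(t)\ \hat L(t)]$ agree with $[K_0\ L_0]$. Freeze the gains at time $T^*$.

*Excitation.* If $t<T^*$ is certified and $\nu(t)\le j$, choose any $v(t)\notin\mathcal U_t$. Otherwise, set $v(t)=0$. Lemma 3(i) shows that the required vector exists, and it can be arbitrarily small.

Call $t<T^*$ *idle* if it is certified and $v(t)=0$.

**Lemma 5.** This law has the following properties.

(i) It has budget $j$, and $v$ is nonzero at no more than $j$ times.

(ii) Every $t<T^*$ is either idle or a learning step.

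(iii) Idle times satisfy $\nu(t)>j$. Those with a common value of $\nu(t)$ form an interval, on which the state follows the model dynamics.

(iv) From time $T^*$ on, the gains solve (1).

*Proof.* At a certified time, the gain part of (3) is a certified input. Adding $v(t)\notin\mathcal U_t$ produces a learning step, which lowers $\nu$ by Lemma 3(ii). This happens only when $1\le\nu(t)\le j$, which proves (i).

The gains solve the matching equations for $(\hat A,\hat B)$, as one checks separately on $\mathcal D_t$ and on its complement. If $v(t)=0$ and $(x(t),u(t))\in\mathcal Z_t$, compatibility therefore gives $(x(t),r(t))\in\mathcal D_t$. This proves (ii).

Statement (iii) follows from the rule for $v$, from (ii), and from Lemma 3(iii). For (iv), note that the matching identity on $\mathcal D_t$ holds for every compatible plant. ∎

Thus, if $T^*<\infty$ and $r$ is bounded, all signals are bounded and $x-x_{\rm m}$ converges to zero exponentially.

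### D. Time to a matching solution

Fix any finite $T\le T^*$. Let $a_\nu$ count the idle times $t<T$ with $\nu(t)=\nu$. By Lemma 5,
$$T\le n+m+\sum_{\nu=j+1}^ma_\nu.\tag{11}$$
We bound this sum by two dimension counts, of the kind used for generic recovery in [21]. The first also uses the Cayley–Hamilton argument familiar from proofs of the fundamental lemma.

**Lemma 6.** Fix a controllable reference model. Almost every $r$ has the following property. Let $\mathcal D\subsetneq\mathbb R^{n+p}$ be a subspace, and let $k=1$ or
$$2\le k\le p-\dim\{w\mid(0,w)\in\mathcal D\}.$$
Suppose that each of $M$ disjoint finite intervals carries a model trajectory with $(x(t),r(t))\in\mathcal D$ throughout. Then the total length $\Lambda$ of the intervals satisfies
$$\Lambda\le n+p+nM/k.$$

*Proof.* There are countably many choices of $k$ and of the intervals, so we may fix them.

Let $k\ge2$. The projection of $\mathcal D^\perp$ onto the last $p$ coordinates is the orthogonal complement of $\{w\mid(0,w)\in\mathcal D\}$. Hence some $[\Xi\ \ \Gamma]\in\mathbb R^{k\times(n+p)}$ annihilates $\mathcal D$ and has $\operatorname{rank}\Gamma=k$. This matrix and the $M$ initial states involve $k(n+p)+nM$ parameters. Once they are fixed, the equations $\Xi x(t)+\Gamma r(t)=0$ successively impose $k$ independent conditions on each $r(t)$ in the intervals. The admissible references thus form a null set if $k\Lambda>k(n+p)+nM$.

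Let $k=1$, and take a nonzero $(\xi,\eta)\in\mathcal D^\perp$. With $\chi$ the characteristic polynomial of $A_{\rm m}$, define
$$\sum_{i=0}^n\theta_i^\top z^i=\chi(z)\big(\xi^\top(zI-A_{\rm m})^{-1}B_{\rm m}+\eta^\top\big).$$
Controllability gives $\theta\ne0$. Applying $\chi$, as a polynomial in the shift, to $\xi^\top x+\eta^\top r=0$ yields
$$\sum_{i=0}^n\theta_i^\top r(t+i)=0$$
whenever $t,\dots,t+n$ lie in one interval. There are at least $\Lambda-nM$ such equations. They are independent, since their last nonzero coefficients occur at different times. Only the $n+p$ parameters $(\xi,\eta)$ are involved, so the admissible references form a null set if $\Lambda-nM>n+p$. ∎

Lemma 6 gives the correct order, but it lets both the subspace and the initial states vary freely. To obtain the leading constant, we must account for the dependence between them. The plant gains freedom to move the state when many state directions are unexplored. In that case, however, the data subspace must satisfy many invariance conditions. The two effects cancel in the next proof.

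**Lemma 7.** For almost every reference model, almost every $r$ has the following property. For all matched plants, initial states, finite $T\le T^*$ and $1\le k\le p$,
$$\sum_{c=1}^kc\,a_{q+c}\le(k+q)\big(n+2\min\{n,m\}\big)+n(q+1).\tag{12}$$

*Proof.* Let $I$ be the set of idle times $t<T$ with $\nu(t)\le q+k$. We may assume that $I$ is nonempty. Put $t_0=\min I$ and $k_t=(\nu(t)-q)_+$. The left side of (12) equals $\sum_{t\in I}k_t$.

Let $\mu=\operatorname{rank}B_{\rm s}$. Complete $B_{\rm m}$ to a basis $E=[B_{\rm m}\ B']\in\mathbb R^{n\times\mu}$ of $\operatorname{im}B_{\rm s}$. By (1), there are unique vectors $z(t)\in\mathbb R^\mu$ with
$$x(t+1)=A_{\rm m}x(t)+Ez(t).\tag{13}$$
Let $\mathcal W_t$ be the span of the pairs $(x(\tau),z(\tau))$ with $\tau<t$. Write $\delta=n-\dim\mathcal X_{t_0}$, and let $\sigma$ be the codimension of $\mathcal W_{t_0}$ in $\mathcal X_{t_0}\times\mathbb R^\mu$. Then
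$$\rho:=\dim\mathcal W_{t_0}=n-\delta+\mu-\sigma.$$

We record four facts.

(a) $[A_{\rm m}\ E]\,\mathcal W_{t_0}\subseteq\mathcal X_{t_0}$, because $x(t_0)\in\mathcal X_{t_0}$.

(b) $\sigma=\mu-\dim B_{\rm s}\mathcal U_{t_0}\le\nu(t_0)\le q+k$. Indeed, $\mathcal W_{t_0}$ projects onto $\mathcal X_{t_0}$, and $E$ maps $\{z\mid(0,z)\in\mathcal W_{t_0}\}$ bijectively onto $B_{\rm s}\mathcal U_{t_0}$.

(c) At most $\delta+q+k$ times in $[t_0,T)$ lie outside $I$. They are all learning steps, and $\mathcal Z_{t_0}$ has codimension $\delta+\nu(t_0)$ by (2).

(d) For $t\in I$, we have $z(t)=(r(t),0)$ and $(x(t),z(t))\in\mathcal W_t$. By (5), the space $\{w\in\mathbb R^p\mid(0,(w,0))\in\mathcal W_t\}$ has dimension at most $p-k_t$.

Now fix the discrete quantities $T,k,I,(k_t),\mu,\delta,\sigma$, subject to the bounds in (b) and (c). Consider all tuples
$$\big(\mathcal X_{t_0},\ \mathcal W_{t_0},\ [A_{\rm m}\ E],\ x(t_0),\ z(t_0),\dots,z(T-1)\big)$$
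with these dimensions that satisfy $\mathcal W_{t_0}\subseteq\mathcal X_{t_0}\times\mathbb R^\mu$, (a) and (d). Later states are defined by (13), later spaces $\mathcal W_t$ by adjoining the pairs $(x,z)$, and $r(t)$ for $t\in I$ by (d). The tuples form a semialgebraic set.

Choosing the components in order, with the $z(t)$ in chronological order, gives the following bounds.

| Component | Dimension at most |
|---|---|
| $\mathcal X_{t_0}$ | $\delta(n-\delta)$ |
| $\mathcal W_{t_0}$ | $\sigma\rho$ |
| $[A_{\rm m}\ E]$, subject to the $\delta\rho$ independent linear conditions (a) | $n(n+\mu)-\delta\rho$ |
| $x(t_0)$ | $n$ |
| all $z(t)$ with $t\notin I$ | $\mu(\delta+q+k)$ |
| each $z(t)$ with $t\in I$ | $p-k_t$ |

The terms involving $\delta$ cancel, since
$$\delta(n-\delta)+\sigma\rho-\delta\rho+\mu\delta=\sigma(n+\mu-\sigma)\le(q+k)(n+\mu).$$
The total dimension is therefore at most
$$n(n+p)+p|I|+\Big[(q+k)(n+2\mu)+n(\mu-p+1)-\sum_{t\in I}k_t\Big].$$

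Project onto $(A_{\rm m},B_{\rm m},(r(t))_{t\in I})$, which ranges over a space of dimension $n(n+p)+p|I|$. Since $\mu\le\min\{n,m\}$, a violation of (12) makes the bracket negative. The image is then a null set. A countable union over the discrete quantities and Fubini's theorem complete the proof. ∎

**Theorem 3.** For almost every reference model and almost every $r$, the law of Section V-C has the following property. For every matched plant and every initial state, $T^*$ is at most the right side of (6) and at most the right side of (7). The first of these bounds holds for every controllable reference model.

*Proof.* Put $k_i=2^i\big((j-q)_++1\big)$ for $i\ge0$. Split the indices in (11) into the group $j<\nu\le q$ and the dyadic groups $k_i\le\nu-q<2k_i$.

Apply Lemma 6 to each group that contains an idle time. Take $\mathcal D=\mathcal D_t$, where $t$ is the last idle time of the group. This space is proper and contains all the idle pairs $(x,r)$ of the group.

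With $k=1$, the first group contributes at most $2n+n(q-j)_+$. Dyadic group $i$ has at most $k_i$ intervals, and (5) allows $k=k_i$. It therefore contributes at most $2n+p\le3n$.

Only dyadic groups with $k_i\le p$ occur. Since $\ln(p/k_0)\le\lambda_j$, there are at most $1+\lambda_j/\ln2$ of them. Hence (11) gives
$$T\le m+6n+n(q-j)_++\frac{3}{\ln2}\,n\lambda_j\le m+6n+5nh_j.$$

For the second bound, use the dyadic estimate only for $i<i_*:=\lceil\log_2(q+1)\rceil$. The remaining indices are $q+c$ with $c\ge k_*:=k_{i_*}\ge q+1$. If $k_*>p$, there are none.

Otherwise, put $\alpha=n+2\min\{n,m\}\le3n$ and $S_k=\sum_{c=k_*}^kc\,a_{q+c}$. Lemma 7 gives $S_k\le\alpha k+4n(q+1)$. Summation by parts yields
$$\sum_{c=k_*}^pa_{q+c}=\frac{S_p}p+\sum_{k=k_*}^{p-1}\frac{S_k}{k(k+1)}
\le\alpha(H_p-H_{k_*}+1)+\frac{4n(q+1)}{k_*}\le\alpha\lambda_j+7n.$$
In either case,
$$T\le(n+m)+\big(2n+n(q-j)_+\big)+3ni_*+\alpha\lambda_j+7n,$$
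which is at most the right side of (7). Both bounds hold for every finite $T\le T^*$, and hence for $T^*$. ∎

### E. Discussion on the limits of improvement

**Corollary 1.** For almost every reference model, the following statements hold.

(i) $T_m=n+m$. If $n\ge\max\{2,(p-1)^2\}$, then $T_j>n+m$ for all $j\le m-2$.

(ii) With $h_0=m-p+H_p$,
$$1\le\frac{T_0}{nh_0}\le1+\frac{3p}n+\frac{13+3\log_2h_0}{h_0}.$$
In particular, $T_0\sim n(m-p+\ln p)$ as $m\to\infty$ and $p/n\to0$.

(iii) If $p=m$, then
$$n(H_m-H_j)\le T_j\le(n+2m)(H_m-H_j)+14n.$$

*Proof.* For $j=m$, the sum in (11) is empty, so (9) gives $T_m=n+m$. Under the condition in (i), we have $n-1\ge1$ and $n_c\ge\kappa_p\ge p-1\ge c$ for $c<p$. Thus $m-1$ of the numbers $\ell_\nu$ are positive, and (9) proves the rest of (i).

Statement (ii) follows from Theorem 1 and the inequalities $mH_p\le ph_0$, $m\le ph_0$ and $q+1\le h_0$. Statement (iii) is the case $q=0$. ∎

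When $p<m$, informativity for model reference control is strictly weaker than informativity for identification [1, Theorem 1]. Yet this is the regime in which probing matters most. Without probing, each surplus input adds $n-1$ idle steps to the lower bound (9). For $p=1$, that bound reads $T_0\ge nm+1$. A law that never probes then saves fewer than $n+m$ samples over the open-loop experiment of [10].

The results also limit what persistency of excitation of the reference can achieve. A suitable reference of length $(p+1)n+p$ makes the data of the reference model itself informative [10]. Under the hypothesis of Theorem 2, once $h_0>p+2$, no reference guarantees informativity within that time for a law that never probes.

## VI. Examples

### A. A forced idle step

Let $n=m=2$, $p=1$, $r\equiv2$, and
$$A_{\rm m}=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B_{\rm m}=e_1,\qquad A_{\rm s}=B_{\rm s}=\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
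From $x(0)=e_1$, the inputs $0,0,e_1$ give three learning steps and the states $e_2,e_1,2e_2$. This is the construction of Theorem 2 with $f=e_2^\top$.

At $t=3$, the model requests the transition $2e_2\mapsto2e_1$. This is twice the transition recorded at $t=1$, so the zero input is certified. The law must either probe or accept $T^*>n+m$.

### B. A larger system

For $n=100$, $m=8$ and $p=4$, we have $(\ell_\nu)=(99,99,99,99,100,33,11,0)$. For almost every reference model, (9) gives the following bounds.

| Budget $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| Lower bound on $T_j$ | 648 | 548 | 449 | 350 | 251 | 152 | 119 | 108 | 108 |

The design of [1] needs at most $108$ steps. The open-loop experiment of [10] takes $908$.

### C. An exceptional reference model

The restriction to almost every model cannot be dropped. Take $p=n$, $A_{\rm m}=0$ and $B_{\rm m}=I$, and apply the law of Section V-C with $j=0$.

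At most $m$ idle times begin an interval. At every other idle time, $(x(t),r(t))=(r(t-1),r(t))$, and these pairs lie in a common hyperplane of $\mathbb R^{2n}$. Counting independent equations as in Lemma 6 allows at most $2n$ such times for almost every $r$. Hence $T_0\le3n+2m$. For $m=n$ this equals $5n$, whereas almost every model requires at least $nH_n$ steps.

## VII. Conclusions

For deterministic MRAC with noise-free state data and almost every reference model, we have determined the worst-case time to informativity under each probing budget, up to an absolute constant. The guarantee $n+m$ of [1] is optimal. When $n\ge\max\{2,(p-1)^2\}$, it cannot be retained with fewer than $m-1$ probes. With no probes, even the best reference signal requires asymptotically $n(m-p+\ln p)$ steps as $m\to\infty$ and $p/n\to0$.

We have not determined the leading constant in general when $p$ is proportional to $n$. The plants used in the lower bound depend on the law and on the reference, so the results make no claim about typical plants or randomized laws. Noisy data would require an approximate notion of certified input.

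## References

[1] J. Wang, S. Baldi, and H. J. van Waarde, "Bridging model reference adaptive control and data informativity," arXiv:2502.21091, 2025.

[2] J. Wang, S. Baldi, and H. J. van Waarde, "Necessary and sufficient conditions for data-driven model reference control," arXiv:2310.11159.

[3] J. Wang, S. Baldi, and H. J. van Waarde, "Data-driven robust model reference adaptive control with parameter convergence," arXiv:2606.07911, 2026.

[4] A. A. Feldbaum, "Dual control theory I–IV," *Automation and Remote Control*, 1960–1961.

[5] E. W. Bai and S. S. Sastry, "Persistency of excitation, sufficient richness and parameter convergence in discrete time adaptive control," *Systems & Control Letters*, vol. 6, no. 3, pp. 153–163, 1985.

[6] S. Boyd and S. S. Sastry, "Necessary and sufficient conditions for parameter convergence in adaptive control," *Automatica*, vol. 22, no. 6, pp. 629–639, 1986.

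[7] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conference on Decision and Control*, 2010.

[8] S. B. Roy, S. Bhasin, and I. N. Kar, "Combined MRAC for unknown MIMO LTI systems with parameter convergence," *IEEE Transactions on Automatic Control*, vol. 63, no. 1, 2018.

[9] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, no. 11, pp. 4753–4768, 2020.

[10] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. M. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, pp. 325–329, 2005.

[11] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

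[12] H. J. van Waarde, "Beyond persistent excitation: Online experiment design for data-driven modeling and control," *IEEE Control Systems Letters*, vol. 6, pp. 319–324, 2022.

[13] M. K. Camlibel, H. J. van Waarde, and P. Rapisarda, "The shortest experiment for linear system identification," *Systems & Control Letters*, vol. 197, 106045, 2025.

[14] A. Shakouri, H. J. van Waarde, and M. K. Camlibel, "Experiment design using prior knowledge on controllability and stabilizability," arXiv:2512.01876, 2025.

[15] A. Peregudin and N. T. Dinh, "Minimal experiments for robust stabilization: Information, spectral geometry, and duration," arXiv:2610.02187, 2026.

[16] Y. Wang, P. Rapisarda, J. Lu, and Y. Liu, "Active informativity: Online input design for data-driven control," arXiv:2609.37683, 2026.

[17] Y. Wang, J. Lu, and D. W. C. Ho, "Beyond full row rank: Online input design for data-driven control," arXiv:2612.03118, 2026.

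[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[19] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," in *Proc. Conference on Learning Theory*, 2021.

[20] P. Brunovský, "A classification of linear controllable systems," *Kybernetika*, vol. 6, no. 3, pp. 173–188, 1970.

[21] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Applied and Computational Harmonic Analysis*, vol. 20, no. 3, pp. 345–356, 2006.
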